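# Self-generated irregular synchrony in conductance-based networks with instantaneous recurrent synapses of order 1/N

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conductance-based neurons with many weak synapses need input synchrony to display realistic voltage variability. Becker *et al.* asked whether an exchangeable network can generate and maintain such synchrony in a limit of vanishing weights. We prove that it can, in the classical scaling where recurrent weights are inversely proportional to the population size. We study fully connected integrate-and-fire networks whose instantaneous cascades unfold generation by generation. Excitatory cells receive a suprathreshold current and independent shot noise of nonvanishing amplitude. Inhibitory cells are identical and fire together. We assume an explicit open condition on the parameters, large aggregate weights, and a hyperpolarized initial state. As the network grows at fixed parameters, its activity converges to a *random* sequence of population bursts. Propagation of chaos thus fails in finite time, and neurons are independent only conditionally on the bursts. The law of each burst is given exactly by the Abel function of a cascade map. The limit process forgets its initial state exponentially fast. Its excitatory spiking correlation is of order $1/\Omega$, where $\Omega$ is the aggregate excitatory weight, while its excitatory firing rate and shared voltage variability stay bounded away from zero as $\Omega$ grows.

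## I. Introduction

A cortical neuron responds differently each time the same stimulus is shown. Its spike times change, and its membrane voltage varies by several millivolts [1]. Since the neuron pools thousands of weak inputs, this variability calls for an explanation. The standard one is the asynchronous state of balanced networks [2,3]. With conductance-based synapses, however, independent inputs produce a voltage variance that vanishes with the synaptic weights [4,5].

Becker, Li, Priebe, Seidemann, and Taillefumier [5] showed that weak synchrony resolves this difficulty for a single cell. If random fractions of $K$ exchangeable inputs coactivate, the voltage variance survives even for weights of order $1/K$. Their synchrony is prescribed, as is the correlated external drive in recent network simulations [6]. They identified its origin as the main problem left open: can propagation of chaos be extended to allow correlations, so that an irregular synchronous state arises as the scaling limit of a network?

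The classical scaling seems an unlikely place for such a state. With weights of order $1/N$ and independent noise, one expects a deterministic limit in which neurons are independent [7]. That limit may contain synchronous jumps, but in excitatory networks their sizes are determined by the preceding voltage distribution [8,9]. Synchrony that repeats identically on every trial creates no trial-to-trial covariance. Known constructions of self-generated common noise use larger weights, typically of order $1/\sqrt N$, so that central-limit fluctuations remain visible [10–12].

Here we show that this expectation can fail once inhibition is present. We obtain a random limit with recurrent weights of order $1/N$, independent inputs, and no parameter tuned with $N$. We identify the limit, prove conditional propagation of chaos toward it, and show that it is stable, irregular, and weakly correlated. To our knowledge, no such limit was previously known for integrate-and-fire networks in this scaling.

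The mechanism is as follows. The network drifts to a point where one spike triggers one further spike on average. A cascade then grows through a long series of small generations. Finite-size fluctuations vanish on the voltage scale, but they advance or delay the cascade by a diverging number of generations. The fractional part of that number becomes uniformly distributed. It decides how far excitation overshoots before inhibition responds, and hence how large the burst is.

The result comes with several restrictions. First, cascades proceed by generations, which corresponds to a common synaptic latency. Second, excitatory cells receive a suprathreshold current, and their private external inputs do not vanish. Third, only the excitatory cells are weakly correlated. Fourth, the aggregate weights must be large and the initial state hyperpolarized. We return to these points in Sec. IV. Table I lists the main notations, and all proofs are in the appendices.

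## II. Stochastic modeling and analysis

### A. Recurrent networks of conductance-based neurons

**Table I.** Main notations.

| Symbol | Meaning |
|---|---|
| $N$, $N_{\rm i}$ | numbers of excitatory and inhibitory neurons |
| $\Omega$, $\gamma\Omega$ | aggregate excitatory weights onto excitatory and inhibitory neurons |
| $\Gamma$ | aggregate inhibitory weight |
| $\lambda$, $q$ | rate and weight density of the external inputs |
| $y$ | distance to threshold in conductance units |
| $B$ | cumulative recurrent excitation since the last burst |
| $T$, $\Psi$ | cascade map and its Abel function |
| $X$ | excitation delivered within a burst when inhibitory cells fire |
| $\theta$ | fraction of excitatory neurons firing in a burst |

We use the neuron of Ref. [5] with instantaneous synapses, completed by a threshold $V_{\rm T}$ and a reset $V_{\rm R}$. The membrane time constant is the unit of time. The potentials satisfy $V_{\rm i}<V_{\rm R}<V_{\rm T}<V_{\rm e}$ and $V_{\rm i}<0<V_{\rm T}$. Between inputs, inhibitory neurons obey $\dot V=-V$. Excitatory neurons obey $\dot V=V_0-V$, with $V_{\rm T}<V_0<V_{\rm e}$. A conductance impulse $(W_{\rm e},W_{\rm i})$ acts by the Marcus rule [5]

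$$
V\mapsto V+\Big(\frac{W_{\rm e}V_{\rm e}+W_{\rm i}V_{\rm i}}{W_{\rm e}+W_{\rm i}}-V\Big)\big(1-e^{-W_{\rm e}-W_{\rm i}}\big). \tag{1}
$$

Each excitatory neuron receives its own Poisson train of impulses $(W,0)$, with rate $\lambda$ and independent weights of density $q$. We assume that $q\in C^1(\mathbb R)$ vanishes on $(-\infty,0]$. The trains are independent, and they are the only noise in the dynamics.

A neuron reaching threshold forms the first generation of an instantaneous *cascade*. A generation with $k$ excitatory and $l$ inhibitory spikes sends one impulse to every neuron that has not yet fired in the cascade. This impulse is

$$
\Big(\frac{k\Omega}{N},\frac{l\Gamma}{N_{\rm i}}\Big)\ \text{ for excitatory targets},\qquad
\Big(\frac{k\gamma\Omega}{N},\frac{l\Gamma}{N_{\rm i}}\Big)\ \text{ for inhibitory targets}.
$$

The neurons brought to or above threshold form the next generation. When a generation is empty, the cascade ends and all its participants restart from $V_{\rm R}$. Ordering spikes by generations is the usual convention, as in Ref. [8].

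The inhibitory neurons all start at $V_{\rm R}$, so they always share one voltage. We call a cascade in which they fire a *burst*, and the period ending with a burst a *cycle*.

### B. Distance to threshold

We measure voltage by

$$
y=\ln\frac{V_{\rm e}-V}{V_{\rm e}-V_{\rm T}} .
$$

An excitatory impulse $W$ lowers $y$ by exactly $W$, and the threshold is $y=0$. Let $0<y_{\rm R}<y_{\rm i}$ correspond to $V_{\rm R}$ and $V_{\rm i}$. Put

$$
Q(w)=\int_w^\infty q,\qquad \Phi(v)=Q(y_{\rm i}-v),\qquad h_0=y_{\rm R}/\gamma .
$$

Thus $\Phi(v)$ is the probability that one external input, together with recurrent excitation $v$, fires a fully hyperpolarized cell.

**Assumption H.** There are $b_0$ and $L$ with $0<b_0<h_0<L<y_{\rm R}$ such that

$$
\Phi''>0\ \text{on }[0,L],\qquad b_0\Phi'(b_0)=\Phi(b_0),\qquad s_0\Phi(h_0)<L,
$$

where $s_0=b_0/\Phi(b_0)$.

The number $b_0$ locates the onset of runaway excitation, and $b_0<h_0$ says that it precedes inhibition. Because $b_0$ is a simple zero of $\Phi-v\Phi'$, the assumption survives small perturbations of the parameters and small $C^1$ perturbations of $q$.

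For example, suppose that $q(w)\propto e^{-w/\bar w}$ for $w\ge y_{\rm i}-L$, with $L<y_{\rm R}$. Then $b_0=\bar w$, and H reduces to $1<h_0/\bar w<1+\ln(L/\bar w)$. This holds for $(V_{\rm i},V_{\rm R},V_{\rm T},V_{\rm e})=(-10,0,15,60)$ mV, $\gamma=2$, $\bar w=0.1$, and $L=0.2$.

The state at the start of a cycle is the law $\mu$ of the excitatory distances. We work in the set of hyperpolarized states

$$
\mathcal P=\Big\{\mu\text{ a probability on }[y_{\rm R},y_{\rm i}]:\ \int (y_{\rm i}-y)\,\mu(dy)\le\varepsilon\Big\},
$$

with the Wasserstein distance $\mathcal W_1$.

### C. Cascade maps and Abel functions

Within a cycle, the limit dynamics is deterministic. For each $\mu\in\mathcal P$, Appendix A constructs the following objects:

- a duration $t_*$;
- the continuous recurrent excitation $B(t)$, which rises from $0$ to a value $b$;
- the law $\pi$ of the excitatory distances at time $t_*$;
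- the inhibitory distance $\gamma h$ at time $t_*$.

A further excitation $x$ fires the neurons with $y\le x$, and these return the excitation

$$
T(x)=\Omega\,\pi\big((0,x]\big).
$$

The cumulative excitation in a cascade therefore follows $x_{n+1}=T(x_n)$. At time $t_*$ we have $T(0)=0$, $T'(0)=1$, and $T''>0$.

A one-parameter family of orbits leaves the fixed point $0$, and the limit dynamics does not select one. These orbits are labeled by the value modulo one of the Abel function $\Psi$ [13], which satisfies

$$
\Psi(T(x))=\Psi(x)+1,\qquad
\Psi'(x)=\lim_{n\to\infty}\frac{(T^{-n})'(x)}{T^{-n+1}(x)-T^{-n}(x)} . \tag{2}
$$

Inhibitory cells fire at the first point $X$ of the orbit with $X\ge h$. We will prove that the finite network selects the label uniformly. Equivalently,

$$
\mathbb P[X\le x]=\Psi(x)-\Psi(h),\qquad h\le x\le T(h). \tag{3}
$$

### D. The limit burst process

Given $X$, the excitatory neurons with $y\le X$ fire. Their fraction is $\theta=T(X)/\Omega$. The others receive the excitation $X$, followed by the impulse $(T(X)-X,\Gamma)$. By Eq. (1), the burst acts as

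$$
y\mapsto\begin{cases}y_{\rm R},&y\le X,\\ R_{T(X)-X}(y-X),&y>X,\end{cases} \tag{4}
$$

where

$$
R_W(y)=\ln\Big(e^{y-W-\Gamma}+e^{y_{\rm i}}\,\Gamma\,\frac{1-e^{-W-\Gamma}}{W+\Gamma}\Big).
$$

Let $\mu^+(X)$ be the image of $\pi$ under Eq. (4).

Starting from $\mu_1\in\mathcal P$, run the cycle attached to $\mu_k$, draw $X_k$ from Eq. (3), and set $\mu_{k+1}=\mu_k^+(X_k)$. This defines the *burst process*, with sizes $\theta_k$ and times $t_k=t_*(\mu_1)+\dots+t_*(\mu_k)$.

A *limit neuron* is an excitatory neuron with its own external input. It receives the excitatory conductance $dB$ between bursts and follows Eq. (4) at bursts.

## III. The irregular synchronous state

Under Assumption H, there are $\varepsilon>0$ and $\Gamma_0$, and for every $\Gamma\ge\Gamma_0$ a number $\Omega_0(\Gamma)$, such that both theorems below hold for all $\Omega\ge\Omega_0(\Gamma)$.

### A. Independent inputs yield a random mean-field limit

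**Theorem 1.** *Fix the parameters as above, and let $N\to\infty$ with $N_{\rm i}\ge1$ arbitrary. Start the inhibitory neurons at $V_{\rm R}$, and draw the excitatory distances independently from $\mu_1\in\mathcal P$.*

*(a) Over any fixed number of cycles, the burst times, the burst sizes, and the recurrent excitation between bursts converge jointly in law to those of the burst process.*

*(b) Jointly with (a), any fixed number of excitatory neurons converge in law to limit neurons whose initial values and external inputs are independent of each other and of the burst process. Spike trains converge vaguely, and voltages converge in $L^1_{\rm loc}$.*

*(c) Given the burst process, the limit neurons are independent and identically distributed. Each starts cycle $k$ with law $\mu_k$, emits on average $b(\mu_k)/\Omega$ spikes in that cycle before the burst, and joins the burst with probability $\theta_k$.*

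The first burst occurs at the deterministic time $t_1$. The indicators that two given neurons fire at that time have covariance $\mathbb V[\theta_1]>0$. Propagation of chaos therefore fails in finite time, even when all excitatory neurons start at $V_{\rm i}$. What replaces it is the de Finetti structure postulated in Ref. [5], with a directing variable $\theta_k$ that the network itself produces.

### B. The limit state is stable, irregular, and weakly correlated

Let $r$ be the long-run mean firing rate of a limit neuron. Let $\rho$ be the long-run mean rate of coincident spikes of two limit neurons, divided by $r$. This is the continuous-time spiking correlation of Ref. [5].

**Theorem 2.** *There are constants $c,C>0$ independent of $\Omega$ and $\Gamma$, and $c_\Gamma>0$ independent of $\Omega$, such that the following hold for every $\mu_1\in\mathcal P$.*

*(a) Stability. The chain $(\mu_k)$ has a unique stationary law on $\mathcal P$. Copies started from any two states can be coupled so that, with probability at least $1-Ce^{-cn}$, their variables $X_k$ agree for all $k\ge n$.*

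*(b) Irregularity. Given $X_1,\dots,X_{k-1}$, the variable $\Omega\theta_k$ lies in $[c,C]$ and has a density bounded by $C$. The variable $\Omega(t_{k+1}-t_k)$ lies in $[c,C]$ and has conditional variance at least $c_\Gamma$.*

*(c) Weak correlation. With expectations taken in the stationary regime,*

$$
r=\frac{\mathbb E[b/\Omega+\theta]}{\mathbb E[t_*]}\in[c,C],\qquad
\rho=\frac{\mathbb E[\theta^2]}{\mathbb E[b/\Omega+\theta]}\in\Big[\frac c\Omega,\frac C\Omega\Big]. \tag{5}
$$

*(d) Shared voltage variability. The trial-to-trial covariance of two limit neurons satisfies*

$$
\liminf_{t\to\infty}\frac1t\int_0^t\mathbb C\big[V_1(s),V_2(s)\big]\,ds\ \ge\ c_\Gamma .
$$

Increasing $\Omega$ thus makes the spiking correlation arbitrarily weak without removing the shared voltage variability. In the small-weight formulas of Ref. [5], the product $\rho\Omega$ sets the voltage variance at large conductance. Here the network keeps that product of order one by itself.

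### C. Strong coupling yields explicit burst statistics

Let $\Gamma,\Omega\to\infty$ with $\Omega\ge\Omega_0(\Gamma)$. After the first burst, the cascade map then tends to

$$
T_0(x)=s_0\Phi(b_0+x)-b_0,
$$

and $h$ tends to $h_0-b_0$. With $X$ distributed by Eq. (3) for these limits, Appendix F shows that

$$
r\to\frac{\lambda}{s_0}\,\mathbb E[b_0+T_0(X)],\qquad
\Omega\rho\to\frac{\mathbb E[T_0(X)^2]}{\mathbb E[b_0+T_0(X)]}. \tag{6}
$$

For inputs with an exponential tail, $T_0(x)=\bar w(e^{x/\bar w}-1)$. The burst law is then given, up to scale, by the Abel function of $e^x-1$.

## IV. Discussion

### A. Synchrony modeling

Conditional propagation of chaos for neurons was established by Erny, Löcherbach, and Loukianova [10], with related results in Refs. [11,12]. Their common noise is a Brownian motion formed by summing many small fluctuations. In our scaling such sums vanish. The common noise consists instead of one uniform phase per burst.

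Bursts shaped by competing excitation and inhibition are known in finite networks as multiple-firing events [14,15]. Sparse excitatory firing paced by synchronous interneurons is the "weak PING" regime [16]. Song [17] showed that the arrival order of excitation and inhibition can select between different deterministic limits. Our result is that, under one fixed ordering rule, burst sizes remain random at infinite size.

### B. Cascade analysis

Several ingredients have precedents. Using cumulative activity as a clock comes from work on blowups [9]. Conditioning on the spike history underlies mesoscopic population equations [18]. The slow passage of near-critical cascades is known from bootstrap percolation [19]. Abel functions are classical [13], and the label of an orbit leaving a parabolic point is analogous to the Lavaurs phase of complex dynamics [20]. The coupling in Appendix F follows the method of Doeblin and Fortet [21]. Randomness that outlives its source at a singularity is called spontaneous stochasticity [22]. The new step is to prove that the network's own fluctuations equidistribute the phase of its cascades.

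### C. Limitations of the approach

The main limitation is the generation rule, which our proof uses in an essential way. We expect widely dispersed latencies to erase the phase unless some other mechanism keeps the generations distinct. We do not treat that case.

A second limitation concerns the inputs. The external impulses have fixed size, like the few large thalamic inputs considered in Ref. [5]. They are independent across neurons and so carry no shared fluctuation. Still, the case where they also vanish is not covered, nor is that of a subthreshold current.

A third limitation is biophysical. Inhibitory cells are perfectly synchronous, and burst times are random but not Poissonian. We have not estimated our constants and claim no quantitative fit to recordings.

Finally, stability is proved for the limit process within $\mathcal P$. We do not describe other initial states, or finite networks over times that grow with $N$.

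## Appendix A: Limit dynamics between bursts

In Appendices A, B, and F, the constants $c,C>0$ do not depend on $\varepsilon$, $\Gamma$, or $\Omega$. We take $\varepsilon$ small, then $\Gamma$ large, then $\Omega$ large. We write $f\asymp g$ for $cg\le f\le Cg$.

Set $\bar t=2s_0/(\lambda\Omega)$, and fix $\ell$ with $s_0\Phi(h_0)-b_0<\ell<L-b_0$. By H, $q'<0$ on $[y_{\rm i}-L,y_{\rm i}]$, which forces $q>0$ there. Hence $\Phi$, $\Phi'$, and $\Phi''$ are positive on $[0,L]$. Since $\Phi-v\Phi'$ is strictly decreasing, $v/\Phi(v)$ has its unique maximum $s_0$ at $b_0$.

### 1. Lives

A *life* is the part of an excitatory trajectory that runs from the start of the cycle, or from a reset, to the next spike. While inhibition is silent, consider

$$
\zeta=e^{y+t+B},\qquad Y=\ln\zeta-t=y+B,\qquad \kappa=\frac{V_{\rm e}-V_0}{V_{\rm e}-V_{\rm T}}\in(0,1).
$$

Recurrent impulses leave $\zeta$ unchanged. An external impulse multiplies it by $e^{-W}$. Otherwise $\dot\zeta=\kappa e^{t+B(t)}$. We continue $\zeta$ by these rules after the life ends. As $\kappa<1$ and $B$ is nondecreasing, the inequality $\zeta\le e^{t+B}$ persists once it holds. Therefore

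$$
\text{a life has ended if and only if }Y\le B. \tag{A1}
$$

A *clock* is a nondecreasing map $\sigma:[0,L]\to[0,\bar t\,]$. It encodes the path $B_\sigma(t)=|\{u:\sigma(u)\le t\}|$. Computing the area between two monotone graphs in two ways gives

$$
\int_0^t|B_\sigma-B_{\sigma'}|=\|\sigma\wedge t-\sigma'\wedge t\|_1 .
$$

Let $\zeta_t(s,y)$ and $Y_t(s,y)$ describe a life driven by $B_\sigma$ and born at time $s$ with $Y=y$. For $t\le s$ we set $Y_t=y$. Write $P(t,v\,|\,s,y)=\mathbb P[Y_t(s,y)\le v]$.

**Lemma 1.** *The following hold uniformly over clocks, $s,t\le\bar t$, $y\in[y_{\rm R},y_{\rm i}+L]$, and $v$ in a fixed neighborhood of $[0,L]$. Here $o_\Omega(1)\to0$ as $\Omega\to\infty$.*

*(a) For $k=0,1,2$, $\ \partial_v^kP=\lambda(t-s)_+[\partial_v^kQ(y-v)+o_\Omega(1)]$. Both $P$ and $\partial_vP$ are $C$-Lipschitz in $t$, and $\partial_tP=\lambda Q(y-v)+o_\Omega(1)$ for almost every $t>s$.*

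*(b) Replace $(s,y,\sigma)$ by $(s',y',\sigma')$. Put $d_1=|s\wedge t-s'\wedge t|$ and $d_2=|y-y'|+\|\sigma\wedge t-\sigma'\wedge t\|_1$. Then $P$ and $\partial_vP$ change by at most $C(d_1+d_2/\Omega)$. If $\varphi$ is $1$-Lipschitz and bounded by $1$, then $\mathbb E\varphi(\zeta_t)$ changes by at most $C(d_1+d_2)$ and is $C$-Lipschitz in $t$.*

*Proof.* Without external input, $Y_t\ge y_{\rm R}-\bar t>v$. Conditioning on the time $u$ of the last input gives, for $t>s$,

$$
P=\int_s^t\lambda e^{-\lambda(t-u)}\,\mathbb E\,H\Big(\zeta_u,\ e^{t+v}-\kappa\!\int_u^te^{u'+B_\sigma(u')}du'\Big)\,du ,
$$

where $H(\zeta,z)=Q(\ln\zeta-\ln z)$. The second argument is $e^v+O(\bar t)\ge1/2$, and $\zeta$ is bounded. Since $H=1$ for $\zeta\le z$, the derivatives of $H$ up to order two are bounded and uniformly continuous on the relevant range. With probability $1-O(\bar t)$ we have $\zeta_u=e^y+O(\bar t)$. Differentiating the integral gives (a).

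For (b), drive both lives by the same Poisson points. A point falls between their births and before $t$ with probability at most $\lambda d_1$. Otherwise $|\zeta-\zeta'|\le C(d_1+d_2)$ up to time $t$, because impulses contract differences. This proves the bound for $\varphi$, and changing $t$ is handled in the same way. In the integral for $P$ or $\partial_vP$, the range changes by $d_1$ and has length at most $\bar t\le C/\Omega$. ∎

### 2. The self-consistent clock

The neuron whose spike brings $B$ to the level $u$ is reborn at time $\sigma(u)$ with $Y=y_{\rm R}+u$. This motivates the definition

$$
F^\sigma_t(v)=\Omega\int P(t,v\,|\,0,y)\,\mu(dy)+\int_0^LP(t,v\,|\,\sigma(u),y_{\rm R}+u)\,du .
$$

By Lemma 1(a), for $k=0,1,2$,

$$
\partial_v^kF^\sigma_t=\lambda\Omega t\,[\Phi^{(k)}+\text{err}],\qquad
\partial_tF^\sigma_t=\lambda\Omega\,[\Phi+\text{err}]. \tag{A2}
$$

The errors tend to zero uniformly as $\varepsilon\to0$ and $\Omega\to\infty$. By Lemma 1, changing $(t,\mu,\sigma)$ changes $F$ and $\partial_vF$ by at most

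$$
C\big(\Omega|t-t'|+\mathcal W_1(\mu,\mu')+\|\sigma\wedge t-\sigma'\wedge t\|_1\big). \tag{A3}
$$

We have $F_0^\sigma=0$, $\partial_tF^\sigma_t\asymp\Omega$, and $F^\sigma_{\bar t}(v)>v$. So the equation $F^\sigma_t(v)=v$ has a unique solution $t=S_\sigma(v)<\bar t$, which is Lipschitz in $v$. Define a new clock by

$$
\mathcal K\sigma(u)=\max_{v\le u}S_\sigma(v).
$$

If $\mathcal K'$ is the operator attached to $\mu'$, then Eqs. (A2) and (A3) give, for every $t$,

$$
\|\mathcal K\sigma\wedge t-\mathcal K'\sigma'\wedge t\|_\infty\le\frac C\Omega\big(\|\sigma\wedge t-\sigma'\wedge t\|_\infty+\mathcal W_1(\mu,\mu')\big). \tag{A4}
$$

Thus $\mathcal K$ is a contraction. From now on $\sigma$ denotes its fixed point, and $F$ and $S$ are the associated functions.

For $t>0$, $F_t$ is strictly convex. Hence $\{S\ge t\}=\{F_t\le{\rm id}\}$ is an interval, and $\{S=t\}$ has at most two points. It follows that $S$ increases strictly up to a unique maximizer $b$ and then decreases strictly. Put $t_*=S(b)$, and let $B:[0,t_*]\to[0,b]$ be the inverse of $S|_{[0,b]}$.

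By Eq. (A2), $\lambda\Omega S$ is uniformly close to $v/\Phi(v)$. So $b$ is close to $b_0$, and $\lambda\Omega t_*$ is close to $s_0$. Moreover, $F_{t_*}\ge{\rm id}$ with equality at $b$. The map $T(x)=F_{t_*}(b+x)-b$ therefore satisfies

$$
T(0)=0,\qquad T'(0)=1,\qquad T''\asymp1\quad\text{on }[0,\ell]. \tag{A5}
$$

### 3. The state at the burst

For $\varphi$ vanishing on $(-\infty,0]$, define

$$
\int\varphi\,d\pi=\int\mathbb E\varphi\big(Y_{t_*}(0,y)-b\big)\mu(dy)+\frac1\Omega\int_0^b\mathbb E\varphi\big(Y_{t_*}(\sigma(u),y_{\rm R}+u)-b\big)du . \tag{A6}
$$

This measure is carried by $(0,y_{\rm i}]$. Its mass is $1+b/\Omega-F_{t_*}(b)/\Omega=1$, and $\Omega\pi((0,x])=T(x)$.

Solving the linear equation of the inhibitory cells defines $h$ through

$$
e^{\gamma(b+h)+t_*}=e^{y_{\rm R}}+\frac{V_{\rm e}}{V_{\rm e}-V_{\rm T}}\int_0^{t_*}e^{s+\gamma B(s)}ds . \tag{A7}
$$

Thus $b+h=h_0+O(1/\Omega)$, and H gives $c\le h<T(h)\le\ell-c$.

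For $0\le W\le C$ and $-\ell\le y\le y_{\rm i}$, direct differentiation shows that

$$
0\le y_{\rm i}-R_W(y)\le\frac C\Gamma,\qquad \partial_yR_W\asymp e^{-\Gamma},\qquad-\frac C\Gamma\le\partial_WR_W\le0 . \tag{A8}
$$

Consequently $\int(y_{\rm i}-y)\,d\mu^+(X)\le C/\Gamma+C/\Omega\le\varepsilon$. The burst process stays in $\mathcal P$ and is defined for all time.

## Appendix B: The Abel function

Put $D=T-{\rm id}$ and

$$
\psi(x)=\int_\ell^x\frac{du}{D(u)}+\frac12\ln D(x).
$$

We need an expansion that uses only the bounds $D\asymp x^2$, $D'=O(x)$, and $D''=O(1)$. These imply $(1/D)''=O(x^{-4})$ and $(\ln D)''=O(x^{-2})$. For a step $\Delta=D(x)+e$ with $|e|\le D(x)/2$, Taylor's formula gives

$$
\psi(x+\Delta)-\psi(x)=\frac\Delta D-\frac{D'\Delta^2}{2D^2}+\frac{D'\Delta}{2D}+O(x^2)=1+\frac e{D(x)}+O\Big(x^2+\frac{|e|}x\Big). \tag{B1}
$$

**Lemma 2.** *Under Eq. (A5), the limit $\Psi=\lim_n(\psi\circ T^{-n}+n)$ exists on $(0,\ell]$ and satisfies Eq. (2). Moreover $\Psi=\psi+O(x)$ and $\Psi'\asymp x^{-2}$. If $\tilde T$ also satisfies Eq. (A5) and $\|T-\tilde T\|_{C^1}\le d\le1$, then $|\Psi'-\tilde\Psi'|\le Cd^{1/4}$ on $[c,\ell]$.*

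*Proof.* Let $z_n=T^{-n}x$. Since $1/z_{n+1}-1/z_n\asymp1$, we have $z_n\asymp(n+1/x)^{-1}$. Also

$$
\sum_{k>n}z_k^2\asymp\sum_{k>n}D(z_k)=z_n .
$$

Summing Eq. (B1) with $e=0$ gives the existence of $\Psi$, the Abel equation, and $\Psi=\psi+O(x)$.

Let $p_n=(T^{-n})'/D(z_n)$. From $D(Tz)=D(z)T'(z)e^{O(z^2)}$ we get $p_{n+1}/p_n=e^{O(z_{n+1}^2)}$. Hence $p_n$ converges locally uniformly to a function $p=p_ne^{O(z_n)}$. As $(\psi\circ T^{-n})'=p_n(1+D'(z_n)/2)$, we obtain $\Psi'=p$. Taking $n=0$ gives $p\asymp x^{-2}$.

Finally, $T^{-1}$ is $1$-Lipschitz, so $|z_k-\tilde z_k|\le Ckd$. We have

$$
\ln p_n=-\sum_{k=1}^n\ln T'(z_k)-\ln D(z_n),
$$

and $D(z_n)\asymp n^{-2}$ for $x\ge c$. Thus $|\ln p-\ln\tilde p|\le C(n^3d+1/n)$. Choose $n=\lceil d^{-1/4}\rceil$. ∎

## Appendix C: The finite network reaches criticality

In Appendices C and D we study one cycle. The inhibitory cells start at $V_{\rm R}$. The excitatory distances are deterministic points of $[y_{\rm R},y_{\rm i}]$ whose empirical law tends to $\mu\in\mathcal P$. Constants may now depend on $\Omega$ and $\Gamma$. The symbol $o(1)$ denotes convergence to zero in probability, and "w.h.p." means with probability tending to one.

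Set

$$
a=N^{-2/9}.
$$

A cascade is *large* if it contains more than $aN/\Omega$ excitatory spikes. Let $B_N$ be the recurrent excitation delivered so far. Let $\tau_N$ be the earliest of three times: $\bar t$, the start of a large cascade, and the start of a cascade with $B_N\ge(b_0+h_0)/2$. Write $b_N=B_N(\tau_N^-)$.

At most $N$ cascades occur up to $\tau_N$. The inhibitory distance is $y_{\rm R}-\gamma B_N+O(\bar t)$, so inhibition is silent before $\tau_N$.

### 1. Law of large numbers

Give each life its own marked Poisson process, used from its birth onward. This does not change the law of the network. Let $\sigma_N(u)$ be the minimum of $\tau_N$ and the time of the $\lceil uN/\Omega\rceil$-th spike. The $k$-th new life has level $u_k=k\Omega/N$. We include all lives with $u_k\le L$, and give those not yet born the value $Y=y_{\rm R}+u_k$. Quantities at time $\tau_N$ are evaluated before any recurrent impulse at that time.

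**Lemma 3.** *Uniformly over $t\le\tau_N$ and over $1$-Lipschitz $\varphi$ bounded by $1$,*

$$
\frac1N\sum_{\rm lives}\varphi(\zeta_t)=\int\mathbb E\varphi(\zeta_t(0,y))\mu(dy)+\frac1\Omega\int_0^L\mathbb E\varphi\big(\zeta_t(\sigma_N(u),y_{\rm R}+u)\big)du+o(1),
$$

*where the expectations treat the clock $\sigma_N$ as fixed.*

*Proof.* For any clock $\sigma'$, use the same Poisson processes to build the initial lives and lives with birth data $(\sigma'(u_k),y_{\rm R}+u_k)$. For $\sigma'=\sigma_N$, these differ from the actual lives by $O(a)$, because cascades before $\tau_N$ are not large. It is thus enough to prove the estimate uniformly over deterministic $(\sigma',t,\varphi)$.

For a fixed triple the lives are independent. The estimate then follows from the law of large numbers and Lemma 1(b).

The triples form a totally bounded set, using the $L^1$ norm for clocks and the uniform norm for $\varphi$ on the bounded range of $\zeta$. Fix a point $(\sigma',t')$ of a finite net, and let $\|\sigma''-\sigma'\|_1\le\delta^2$ and $|t''-t'|\le\delta$. For all but a fraction $O(\delta)+o(1)$ of lives, the two birth times differ by at most $\delta$. For such a life, the two values of $\zeta$ differ by $O(\delta)$ unless a Poisson point lies within $\delta$ of $\sigma'(u_k)$ or $t'$. This exception depends only on the net point, and w.h.p. it concerns a fraction $O(\delta)$ of lives. The expectations are equicontinuous by Lemma 1(b). Letting $\delta\to0$ completes the proof. ∎

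Let $\hat F_t(v)$ be $\Omega/N$ times the number of lives with $Y_t\le v$. Since $F^{\sigma_N}_t$ is Lipschitz in $v$, Lemma 3 gives $\hat F_t=F_t^{\sigma_N}+o(1)$ uniformly.

By Eq. (A1), $\hat F_t(B_N(t))=B_N(t)$ outside cascades. Hence $t=S_{\sigma_N}(B_N(t))+o(1)$ for $t<\tau_N$. As the jumps of $B_N$ are at most $a$, it follows that

$$
\sigma_N(u)=S_{\sigma_N}(u)+o(1)\ \text{ for }u\le b_N,\qquad \tau_N=S_{\sigma_N}(b_N)+o(1).
$$

The clock $\sigma_N$ is nondecreasing and equals $\tau_N$ beyond $b_N$. Therefore $\sigma_N=\mathcal K\sigma_N\wedge\tau_N+o(1)$, and Eq. (A4) yields $\sigma_N=\sigma\wedge\tau_N+o(1)$. With Eq. (A3), we conclude that, uniformly,

$$
\hat F_t=F_t+o(1)\ \ (t\le\tau_N),\qquad t=S(B_N(t))+o(1)\ \ (t<\tau_N). \tag{C1}
$$

Since $S$ decreases strictly beyond $b$, the second relation prevents $B_N$ from passing $b$ by small jumps. Thus

$$
b_N\le b+o(1),\qquad\tau_N\le t_*+o(1),\qquad B_N(t)=B(t\wedge t_*)+o(1)\ \ (t<\tau_N). \tag{C2}
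$$

In particular, w.h.p. $\tau_N$ is the start of a large cascade.

### 2. Conditional independence

The *history* records which neurons have fired, at which times, and in which generations. For a life $j$ in progress, let $P_j$ be the function of Lemma 1 with its actual birth data and the recorded recurrent input.

**Lemma 4.** *Up to the start of the cascade at $\tau_N$, and within that cascade until it becomes large, the distances $y_j$ of the lives in progress are independent given the history. Their laws satisfy*

$$
\mathbb P[y_j\le x\mid\text{history}]=\frac{P_j(t,B_N+x)-P_j(t,B_N)}{1-P_j(t,B_N)} .
$$

*Proof.* We show by induction that the external inputs of these lives are independent, each conditioned only on the survival of its own life.

Between cascades, the recurrent input is known. The times at which the lives would end are then independent, and have continuous laws by Lemma 1(a). Revealing the first of these times and its owner conditions every other life only on surviving beyond it. Within a cascade, the next impulse is known from the history, and whether a life survives it depends only on its own input. New lives start with fresh inputs. This completes the induction. By Eq. (A1), survival is the event $Y>B_N$, which gives the formula. ∎

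Define

$$
M(x)=\frac\Omega N\sum_j\mathbb P[y_j\le x\mid\text{history}],\qquad m=M'(0).
$$

Here $M(x)$ is the mean excitation returned by an impulse $x$, and $m$ is the branching ratio.

At most $LN/\Omega$ lives have ended or been born, and $P_j\le\lambda\bar t$. The argument for Eq. (A2) therefore applies to $M$, and gives $M'\asymp t$ and $M''\asymp t$. Likewise, between cascades, spikes occur at the total rate $\sum_j\partial_tP_j/(1-P_j)\asymp N$.

### 3. The branching ratio cannot overshoot

**Lemma 5.** *W.h.p., $m\le1+Ca$ at the start of the cascade at $\tau_N$.*

*Proof.* Let $A$ be $\Omega/N$ times the number of spikes emitted, so that $A=B_N$ outside cascades. Each term of $m$ is $O(1/N)$ and is $O(1/N)$-Lipschitz in $(t,B_N)$. Starting from a time outside cascades, we thus have

$$
|\Delta m|\le C_0(\Delta t+\Delta A+\Delta B_N).
$$

Initially $m=0$. Consider the first time outside cascades and before $\tau_N$ at which $m\ge1+(5C_0+1)a$. If there is none, the claim holds. Otherwise $m\le1+Ca$ at that time. From there, run the network until one of two things happens:

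1. $\tau_N$ is recognized, a large cascade being recognized when its emitted excitation exceeds $a$;
2. $\Delta t+\Delta B_N\ge a$ at a time outside cascades.

Until then $\Delta t\le a$ and $\Delta B_N\le\Delta A\le2a$, so $1+a\le m\le1+Ca$. It remains to exclude the second alternative.

By convexity, an impulse $x$ adds $M(x)\in[(1+a)x,Cx]$ to the compensator of $A$. Between cascades, the compensator grows at a rate in $[c,C]$. By Lemma 4, the compensated increment of $A$ is a martingale with variance at most $Ca/N$. In the second alternative $\Delta A=\Delta B_N$, so this martingale is at most

$$
-a\,\Delta B_N-c\,\Delta t\le-a^2 .
$$

By Chebyshev's inequality, this has probability at most $C/(Na^3)=CN^{-1/3}$. ∎

### 4. The first large cascade

At the start of a cascade, just after its first spike, set

$$
\hat T(x)=\frac\Omega N\big(1+\#\{j:0<y_j\le x\}\big),\qquad\xi=\hat T-M .
$$

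Until inhibition acts, the cumulative excitation is exactly $x_0=0$, $x_{n+1}=\hat T(x_n)$.

Apply Bernstein's inequality, given the history, to all intervals with endpoints on a grid of mesh $1/N$. Each failure probability is at most $Ce^{-c\ln^2N}$. A union bound and monotonicity show that w.h.p., for all cascades up to $\tau_N$ and all $x\le x'$ in the domain,

$$
|\xi(x')-\xi(x)|\le C\ln N\sqrt{\frac{x'-x}N}+\frac{C\ln^2N}N . \tag{C3}
$$

Suppose that $m<1-N^{-3/10}$, and take $x=c_1N^{-3/10}$ with $c_1$ small. Then

$$
\hat T(x)-x\le-N^{-3/10}x+Cx^2+O(N^{-13/20}\ln N)<0 .
$$

Since $\hat T$ is nondecreasing, the cascade stays below $x<a$ and is not large. Together with Lemma 5, this shows that w.h.p. the cascade at $\tau_N$ has

$$
-N^{-3/10}\le m-1\le Ca. \tag{C4}
$$

For that cascade, $\hat T(x)=\hat F_{\tau_N}(b_N+x)-b_N$. By Eqs. (C1) and (C3),

$$
M(x)=F_{\tau_N}(b_N+x)-b_N+o(1)
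$$

uniformly. Both functions have bounded second derivatives, so their first derivatives also differ by $o(1)$. Hence $F_{\tau_N}(b_N)=b_N+o(1)$ and $F'_{\tau_N}(b_N)=1+o(1)$.

If $F_t(v)=v$ and $F_t'(v)=1$, convexity gives $F_t\ge{\rm id}$. Then $v$ maximizes $S$, so $(t,v)=(t_*,b)$. By compactness we obtain, in probability,

$$
\tau_N\to t_*,\qquad b_N\to b,\qquad \hat T,\,M\to T\ \text{ uniformly on }[0,\ell]. \tag{C5}
$$

Finally, put $D_N=M-{\rm id}$. Since $N^{-3/10}=o(a)$, Eq. (C4) and $M''\asymp1$ give

$$
D_N(x)\asymp x^2,\qquad D_N'(x)\asymp x\qquad(a\le x\le\ell). \tag{C6}
$$

## Appendix D: The phase of the cascade is uniform

Consider the cascade at $\tau_N$. Fix a small $\delta>0$; the constants below do not depend on it. Let $n_0$ be the first index with $x_n>a$, and let $n_1$ be the first with $x_n\ge\delta$. Define $\psi_N$ as in Appendix B, with $D_N$ in place of $D$.

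### 1. The phase as a linear statistic

We work on the event where Eqs. (C3) and (C6) hold. For $x\ge a$,

$$
|\xi(x)|\le C\ln N\sqrt{x/N}\le CN^{-1/6}(\ln N)\,x^2 .
$$

Hence $x_{n_0}\le\hat T(a)\le2a$, and $x_{n+1}-x_n=D_N(x_n)+\xi(x_n)\asymp x_n^2$. In particular $n_1$ is finite and $x_{n_1}\le2\delta$.

By Eq. (C3), the oscillation of $\xi$ on $[x_n,x_{n+1}]$ is at most $Cx_n\ln N/\sqrt N$. Writing $x=x_n$, we get

$$
\int_{x_n}^{x_{n+1}}\frac{\xi}{D_N^2}=\frac{\xi(x)}{D_N(x)}+O\Big(\frac{|\xi(x)|}x+\frac{\xi(x)^2}{x^4}+\frac{\ln N}{x\sqrt N}\Big).
$$

As $x^2\ge a^2\ge N^{-1/2}$, each error term is $O(\ln^2N/(x\sqrt N))$. Equation (B1) with $e=\xi(x_n)$ now gives

$$
\psi_N(x_{n+1})-\psi_N(x_n)=1+\int_{x_n}^{x_{n+1}}\frac\xi{D_N^2}+O\Big(x_n^2+\frac{\ln^2N}{x_n\sqrt N}\Big).
$$

Because the steps are of order $x_n^2$, we have $\sum x_n^2\le C\delta$ and $\sum1/x_n\le Ca^{-2}$, with sums over $n_0\le n<n_1$. Also $a^{-2}N^{-1/2}=N^{-1/18}$, and the integral from $\delta$ to $x_{n_1}$ is $o(1)$. Therefore

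$$
\psi_N(x_{n_1})=Z_N+(n_1-n_0)+O(\delta)+o(1),\qquad
Z_N=\psi_N(x_{n_0})+\int_{x_{n_0}}^\delta\frac\xi{D_N^2}. \tag{D1}
$$

### 2. Equidistribution

**Lemma 6.** *For every integer $k\ne0$, $\ \mathbb E\,e^{2\pi ikZ_N}\to0$, with any convention on the event of vanishing probability where $Z_N$ is undefined.*

*Proof.* Fix a cascade index. Condition on the history at the start of that cascade, and on the identities and distances of all neurons with $y_j\le a$. These data determine $D_N$ and the restriction of $\hat T$ to $[0,a]$. They therefore determine whether the cascade is large, and if so they determine $x_{n_0}$.

Restrict to the event that this is the large cascade at $\tau_N$, that Eq. (C6) holds, and that $\hat T(a)\le2a$. This event is determined by the data. Such events are disjoint for different indices, and their union has probability tending to one. It thus suffices to bound the conditional expectation uniformly.

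By Lemma 4, the remaining distances are independent, each conditioned to exceed $a$. Moreover

$$
Z_N=\text{const}+\sum_jg(y_j),\qquad g(y)=\frac\Omega N\int_{x_{n_0}}^\delta\frac{\mathbb 1_{\{y\le u\}}}{D_N(u)^2}\,du .
$$

The function $g$ vanishes beyond $\delta$. On $[2a,3a]$ it satisfies $g\asymp1/(Na^3)=N^{-1/3}$.

Each $y_j$ exceeds $\delta$ with conditional probability at least $1/2$, because $P_j\le\lambda\bar t$. Let $\alpha_j$ be its conditional probability of lying in $[2a,3a]$. Before the last conditioning, these probabilities summed to $(N/\Omega)(M(3a)-M(2a))\ge cNa$. The $O(Na)$ revealed neurons contributed $O(a)$ each, and conditioning only increases the other terms. So $\sum_j\alpha_j\ge cNa$.

If $y_j'$ is an independent copy of $y_j$, then for large $N$

$$
\big|\mathbb E\,e^{2\pi ikg(y_j)}\big|^2=1-\mathbb E\big[1-\cos2\pi k\big(g(y_j)-g(y_j')\big)\big]\le1-c\,\alpha_jN^{-2/3}.
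$$

Multiplying over $j$ bounds the modulus of the conditional expectation by $\exp(-cN^{1/3}a)=\exp(-cN^{1/9})$. ∎

### 3. The burst

Let $\gamma h_N$ be the inhibitory distance at the start of the cascade. Equation (A7) holds for the finite network, so $h_N\to h$ by Eqs. (C2) and (C5). Let $X_N$ be the first $x_n\ge h_N$.

For fixed $\delta$, Eq. (C5) shows that w.h.p. $X_N$ is reached from $x_{n_1}$ in a bounded number of steps. Each step raises $\Psi$ by $1+o(1)$. By Lemma 2 and Eq. (C5), $\Psi(x_{n_1})=\psi_N(x_{n_1})+O(\delta)+o(1)$. Combining this with Eq. (D1) and Lemma 6 gives

$$
\limsup_{N\to\infty}\big|\mathbb E\,e^{2\pi ik\Psi(X_N)}\big|\le C|k|\delta .
$$

The left side does not depend on $\delta$, so it is zero. Thus $\Psi(X_N)$ is asymptotically uniform modulo one. In addition, $h-o(1)\le X_N\le T(h)+o(1)$. Hence $\Psi(X_N)-\Psi(h)$ converges to the uniform law on $[0,1]$, and $X_N$ converges to the law in Eq. (3).

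Once $X_N$ has been delivered, all inhibitory neurons and all excitatory neurons with $y_j\le X_N$ have fired. The next impulse is $(\hat T(X_N)-X_N,\Gamma)$. By Eq. (A8), it sends every remaining neuron close to $y_{\rm i}$, and the cascade ends. So w.h.p. this cascade is the first burst, and its size is $T(X_N)/\Omega+o(1)$.

Apply Lemma 3 at $\tau_N$ and subtract the lives not yet born. With Eq. (C5), this shows that the empirical law of the distances before the burst tends to $\pi$ of Eq. (A6). Since $\pi$ has no atom in $[0,\ell]$, the empirical law after the burst is within $o(1)$ of $\mu^+(X_N)$, and $x\mapsto\mu^+(x)$ is continuous.

## Appendix E: Proof of Theorem 1

**(a)** Appendices C and D prove convergence over one cycle along every sequence of initial configurations whose empirical laws converge in $\mathcal P$. The path $B_N$ converges uniformly when frozen just before the burst. At the end of the cycle, the inhibitory cells are again at $V_{\rm R}$, and the empirical law converges in distribution to $\mu^+(X)\in\mathcal P$. The strong Markov property and induction give joint convergence over any fixed number of cycles. Limit cycles last at least $c/\Omega$, so a fixed number of them covers any bounded time interval.

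**(b)** Let $\omega_j$ denote the initial distance and external input of neuron $j$. Let $\mathcal X_N$ be the population record over these cycles, including the variables $X_N$ and the empirical laws after bursts. It is a symmetric function of the independent, identically distributed $\omega_j$. For bounded continuous $G$ and $f_j$, symmetry and the law of large numbers give

$$
\mathbb E\Big[G(\mathcal X_N)\prod_{j\le n}f_j(\omega_j)\Big]
=\mathbb E\Big[G(\mathcal X_N)\prod_{j\le n}\frac1N\sum_{l\le N}f_j(\omega_l)\Big]+O\Big(\frac1N\Big)
\to\mathbb E\,G(\mathcal X)\prod_{j\le n}\mathbb Ef_j(\omega_j).
$$

So $\omega_1,\dots,\omega_n$ become independent of the limit record $\mathcal X$.

It remains to check that a trajectory depends continuously on $(\mathcal X,\omega_j)$ at almost every limit point. Between spikes and bursts it is given by the linear equation for $\zeta$. Threshold crossings by drift are transversal, since $\kappa<1$ and $B$ is continuous and nondecreasing. Almost surely, no external impulse lands exactly on threshold or coincides with a drift crossing or a burst. Almost surely, the distance at a burst is neither $0$ nor $X_k$, since reaching $[0,\ell]$ requires an external impulse, whose weight has a density. Each spike requires a new external impulse, so there are finitely many. The continuous mapping theorem now gives (b).

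**(c)** Conditional independence follows from (b). By symmetry, multiplying $G(\mathcal X_N)$ by a statistic of neuron 1 gives the same expectation as multiplying it by the population average of that statistic. Apply this to a test function of the distance at the start of cycle $k$, to the spike count in that cycle before the burst, and to participation in the burst. Then pass to the limit. The counts are uniformly integrable on the symmetric event, of probability tending to one, where every spike requires a new external impulse. ∎

## Appendix F: Proof of Theorem 2

### 1. Stability

Let $\mu,\tilde\mu\in\mathcal P$ and $d=\mathcal W_1(\mu,\tilde\mu)\le2\varepsilon$. By Eq. (A4), their clocks and their durations differ by at most $Cd/\Omega$. By Eq. (A3), the two functions $F_{t_*}$ differ by at most $Cd$ in $C^1$. Since $F_{t_*}'(b)=1$ and $F_{t_*}''\ge c$, we get $|b-\tilde b|\le Cd$. With Eq. (A7), this gives

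$$
|h-\tilde h|+\|T-\tilde T\|_{C^1}\le Cd .
$$

By Lemma 2, the laws of $X$ and $\tilde X$ are within $C_1d^{1/4}$ in total variation.

Suppose that $X=\tilde X$. Let $f$ be $1$-Lipschitz with $f(y_{\rm R})=0$, and put $W=T(X)-X$. Then

$$
\int f\,d\mu^+=\int\varphi\,d\pi+f(R_W(0))\Big(1-\frac{T(X)}\Omega\Big),\qquad
\varphi(y)=f\big(R_W((y-X)_+)\big)-f(R_W(0)).
$$

We pass from $\mu$ to $\tilde\mu$ in three steps. Changing $W$ costs $Cd/\Gamma$, by Eq. (A8). Changing the last factor costs $Cd/\Omega$. The function $\varphi$ has supremum and Lipschitz constant $O(e^{-\Gamma})$, so changing $\pi$ costs $Ce^{-\Gamma}d$, by Eq. (A6) and Lemma 1(b). For large $\Gamma$ and $\Omega$, we obtain

$$
\mathcal W_1\big(\mu^+(X),\tilde\mu^+(X)\big)\le d/2 .
$$

Couple $X_k$ and $\tilde X_k$ maximally at every step. From any pair of states, the first disagreement follows exactly $j$ agreements with probability at most $\beta_j=C_1(2\varepsilon2^{-j})^{1/4}$. Choose $\varepsilon$ so that $\sum_j\beta_j\le1/2$, and then $\eta>0$ so that $\sum_je^{\eta(j+1)}\beta_j\le3/4$. Restarting after each disagreement shows that the index $J$ of the last one satisfies

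$$
\mathbb E\,e^{\eta J}\le\sum_{n\ge0}(3/4)^n=4 .
$$

This proves the coupling bound. The estimates above also show that the chain is Feller on the compact set $\mathcal P$. It therefore has a stationary law, which is unique by the coupling. This proves (a).

### 2. Rate and correlation

The stationary chain is ergodic because its law is unique. Under the coupling, the variables $X_k$ eventually agree and the states approach each other. Long-run averages of $t_*$, $b$, $\theta$, and $\theta^2$ therefore equal their stationary means from every initial state.

Given the burst process, a neuron emits on average $b/\Omega+\theta_k$ spikes in cycle $k$. Two neurons both join the burst with probability $\theta_k^2$. They almost surely do not coincide between bursts, since they are conditionally independent and have no fixed spike times there. This gives the formulas in Eq. (5). The bounds follow from $b\asymp1$, $T(X)\asymp1$, and $t_*\asymp1/\Omega$. This proves (c).

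For $k\ge2$, $\mathcal W_1(\mu_k,\delta_{y_{\rm i}})\le C/\Gamma+C/\Omega$. The errors in Eq. (A2) thus vanish as $\Gamma,\Omega\to\infty$. Hence $b\to b_0$, $\lambda\Omega t_*\to s_0$, $h\to h_0-b_0$, and $T\to T_0$ in $C^1$. Lemma 2 then gives Eq. (6).

### 3. Irregularity and shared variability

Condition on $X_1,\dots,X_{k-1}$. This fixes $t_k$, $T$, $h$, and $\pi$. By Lemma 2, $X_k$ has a density bounded by $C$. Since $T'\ge1$, so does $\Omega\theta_k=T(X_k)$.

Let $\pi_x$ be the image of $\pi$ under $y\mapsto R_{D(x)}(y-x)$. It differs from $\mu^+(x)$ by a mass $O(1/\Omega)$. As $D'\ge0$, Eq. (A8) shows that each image point decreases in $x$ at a rate of at least $ce^{-\Gamma}$. Consider the mean voltage $f_1(x)$ under $\pi_x$, and

$$
f_2(x)=\max_{v\le L}\frac{v}{\int Q(y-v)\,\pi_x(dy)} .
$$

Both are monotone with slope at least $ce^{-\Gamma}$ in absolute value. For $f_2$, this uses that $q$ is positive on a neighborhood of $[y_{\rm i}-L,y_{\rm i}]$. Since $X_k$ has a bounded density, $f_1(X_k)$ and $f_2(X_k)$ have conditional standard deviation at least $ce^{-\Gamma}$.

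By Lemma 1(a), $\lambda\Omega(t_{k+1}-t_k)=f_2(X_k)+o_\Omega(1)$. Taking $\Omega_0(\Gamma)$ large completes the proof of (b).

Let $\bar V(s)$ be the mean voltage of a limit neuron given the burst process. Conditional independence gives $\mathbb C[V_1(s),V_2(s)]=\mathbb V[\bar V(s)]$.

Consider the window $I_k=(t_k,t_k+\delta/\Omega)$. Within it, the recurrent excitation is at most $C\delta$ by Eq. (A2), and an external impulse arrives with probability $O(1/\Omega)$. Thus

$$
\bar V(s)=f_1(X_k)+O(\delta+1/\Omega),\qquad s\in I_k .
$$

Choose $\delta$ to be a small multiple of $e^{-\Gamma}$, and $\Omega_0(\Gamma)$ large. On the event $\{s\in I_k\}$, the conditional variance of $\bar V(s)$ is then at least $ce^{-2\Gamma}$. This event is determined by $X_1,\dots,X_{k-1}$, and the events for different $k$ are disjoint. Therefore

$$
\mathbb V[\bar V(s)]\ge ce^{-2\Gamma}\,\mathbb P\Big[s\in\bigcup_kI_k\Big].
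$$

Cycles last at most $C/\Omega$, so the windows occupy an asymptotic fraction of time of at least $c\delta$. Averaging over $s$ proves (d). ∎
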